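# Total imprecision and approximate inference in credal networks under epistemic irrelevance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear program that describes a credal network under epistemic irrelevance is exponential in the number of variables. We show that, for approximate inference in the independent natural extension, the number of variables in the exponent can be replaced, up to logarithmic factors, by the *total imprecision* $\kappa$: the sum of the squared Hellinger diameters of the local credal sets. The local models must be *pairwise*, meaning that their constraints involve two states at a time, as is always the case for binary variables. For fixed additive accuracy and bounded state spaces, a randomly sampled linear program then approximates the lower prevision of any $[0,1]$-valued gamble on $n$ variables in time $\exp(O((1+\kappa)\log^2 n))$ times a polynomial. The time is polynomial when $\kappa$ is bounded. Any algorithm that accesses the gamble only by evaluating it needs $\exp(\Omega(\kappa))$ evaluations. For bounded $\kappa$, the polynomial-time scheme extends to all networks with pairwise local models in which any two imprecise nodes either lie on a directed path or have the same ascendants. If either the graphical condition or the condition on the local models is dropped, approximation becomes NP-hard, even for $\kappa\le1$. Zero probabilities are allowed throughout.

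**Keywords.** Credal networks, epistemic irrelevance, independent natural extension, lower previsions, linear programming, approximation schemes, Hellinger distance.

## 1 Introduction

A credal network under epistemic irrelevance turns local credal sets into a joint model by means of linear constraints. Cozman [1] derived these constraints for positive lower probabilities, and De Bock and de Cooman [3] proved that they remain valid without positivity. The resulting linear program has one unknown for every joint state. Ref. [3] ends by asking for efficient inference, and suggests building on this program.

The efficient methods that have appeared so far rely on the structure of the query as well as that of the graph. There is a polynomial-time algorithm for a single target variable in a tree [5], and there are recursive methods for queries that decompose suitably [2]. General inference is NP-hard in polytrees and $\mathrm{NP}^{\mathrm{PP}}$-hard in arbitrary networks [12]. The approximation scheme of Ref. [13] concerns strong independence and bounded treewidth. For a general gamble, even the independent natural extension [6], whose graph has no edges, has to our knowledge only been accessible through exponentially large programs [3, 4].

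We exploit a different resource: the local models are often only slightly imprecise. This is measured by the total imprecision $\kappa$, which stays bounded if, for example, $n$ binary variables have probability intervals of width $O(1/\sqrt n)$ away from zero and one. This regime is not a small perturbation of a precise model, as we will see, and epistemic and strong independence can still give very different answers in it.

Our main results are randomised algorithms with a prescribed additive error, for pairwise local models and arbitrary $[0,1]$-valued gambles. For the independent natural extension, with fixed accuracy and bounded state spaces, we determine the exponent of the cost up to logarithmic factors: it is $\kappa$ (Theorems 4 and 6). For a class of networks that we call staged, we obtain a polynomial-time approximation scheme whenever $\kappa$ is bounded (Theorem 8).

Section 2 recalls the joint model, and Section 3 introduces pairwise credal sets and total imprecision. Section 4 treats the independent natural extension and Section 5 the staged networks. Section 6 shows that neither of our two structural assumptions can simply be omitted. The proofs are collected in the Appendix.

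## 2 The joint model

Consider a directed acyclic graph with a set $G$ of $n$ nodes. Every node $s$ has parents $P(s)$, ascendants $A(s)$, descendants $D(s)$ and non-parent non-descendants $N(s)$. Its variable $X_s$ takes values in a set $\mathscr X_s$ with at most $k$ elements. For $S\subseteq G$ we write $\mathscr X_S:=\times_{s\in S}\mathscr X_s$ and $x_{-S}:=x_{G\setminus S}$. A *fibre along $S$* of a function $\psi$ on $\mathscr X_G$ is a function $\psi(\cdot,x_{-S})$ on $\mathscr X_S$.

For every $x_{P(s)}$, we are given a non-empty local credal set $K(X_s|x_{P(s)})$. It consists of the mass functions that satisfy finitely many linear homogeneous inequalities with rational coefficients. A node is *precise* if all its local credal sets are singletons, and *imprecise* otherwise. We write $\operatorname{cone}K$ for the set of non-negative multiples of elements of $K$.

By Ref. [3, Theorem 6], a mass function $p$ on $\mathscr X_G$ belongs to the *irrelevant natural extension* $K^{\rm irr}(X_G)$ if and only if, for all $s$ and $x_{P(s)\cup N(s)}$,

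$$\sum_{z_{D(s)}}p(x_{P(s)\cup N(s)},\cdot\,,z_{D(s)})\in\operatorname{cone}K(X_s|x_{P(s)}).\tag{1}$$

The lower prevision of a gamble $f$ is $\underline P(f):=\min\{E_p(f):p\in K^{\rm irr}(X_G)\}$. If there are no edges, the joint model is the *independent natural extension* $\otimes_{s\in G}K(X_s)$. Eq. (1) then says that every fibre of $p$ along $s$ lies in $\operatorname{cone}K(X_s)$.

## 3 Local models and their imprecision

### 3.1 Pairwise credal sets

We call a credal set *pairwise* if it is specified by inequalities of the form

$$a\,p(y)\ge b\,p(z),\qquad a,b\ge0,\tag{2}$$

where $y$ and $z$ are states. Every credal set for a binary variable is of this form [3, Section 8]. On larger state spaces, the class contains the precise and vacuous models, density ratio classes and comparative probabilities on singletons.

### 3.2 Total imprecision

Let $\|\cdot\|$ be the Euclidean norm and $H(p,q):=\|\sqrt p-\sqrt q\|$ the Hellinger distance. Let $\kappa_s$ be the largest value of $H(p,q)^2$ for two elements of the same local credal set of node $s$. The *total imprecision* is

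$$\kappa:=\sum_{s\in G}\kappa_s\le2n.$$

For a binary variable with probability interval of width $w$, we have $\kappa_s\le2w$, and $\kappa_s=O(w^2)$ if the interval is bounded away from zero and one. Hence, for $n$ unconnected binary variables whose intervals are learned with an imprecise beta model, $\kappa$ is bounded as soon as the sample size is proportional to $n$.

To see that bounded $\kappa$ does not make the model trivial, take $2m$ unconnected variables with values $\pm1$ and means in $[-\varepsilon,\varepsilon]$, where $\varepsilon=1/\sqrt m$. Then $\kappa\le4$. The mass function $(1+\varepsilon x_1x_2)/4$ is one of the additional extreme points found in Ref. [3, Table 1]. The product of $m$ copies of it satisfies Eq. (1), and gives the event $\sum_ix_{2i-1}x_{2i}>0$ a probability that tends to $\Phi(1)\approx0.84$. Under the strong extension, the upper probability of this event tends to $1/2$.

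### 3.3 The inference problem

Our algorithms receive the network, a rational accuracy $\delta\in(0,1)$ and rational upper bounds, at most $2$, on the numbers $\kappa_s$. In statements about these algorithms, $\kappa_s$ and $\kappa$ refer to the given bounds. The length of the input is $L\ge\max\{2,n,k\}$.

The gamble $f\colon\mathscr X_G\to[0,1]$ is arbitrary. It is accessed through a subroutine that, given $x$, returns $f(x)$ or merely an independent unbiased estimate of it in $[0,1]$. We assume that the answers are rationals of polynomial length and count every call as one step.

A *$\delta$-approximation* is a random output that lies within $\delta$ of $\underline P(f)$ with probability at least $2/3$. As usual, taking the median of repeated runs makes the failure probability exponentially small.

## 4 The independent natural extension

In this section the graph has no edges. Except in Theorem 6, all local models are pairwise. We write $K_B:=\otimes_{s\in B}K(X_s)$.

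### 4.1 Violating the constraints slightly

We work with square roots of mass functions. For $B\subseteq G$, let $\mathscr C_B$ be the set of $\psi\ge0$ on $\mathscr X_G$ such that

$$\sqrt a\,\psi(y,x_{-s})\ge\sqrt b\,\psi(z,x_{-s})$$

for all $s\in B$, all $x_{-s}$ and all constraints (2) of $K(X_s)$. This is a closed convex cone. A function $\psi\ge0$ belongs to it if and only if all fibres of $\psi^2$ along $B$ lie in $\operatorname{cone}K_B$. In particular, a mass function $p$ belongs to $K_G$ if and only if $\sqrt p\in\mathscr C_G$.

Our program will enforce the constraints only approximately. The following tool shows that this is safe.

**Lemma 1.** *If $B$ is the disjoint union of $B_1,\dots,B_m$, then for every real function $\psi$ on $\mathscr X_G$,*

$$\operatorname{dist}(\psi,\mathscr C_B)^2\le\sum_{i=1}^m\operatorname{dist}(\psi,\mathscr C_{B_i})^2.$$

This is a relative of the Efron–Stein inequality and of Ferreira Pinto's directed Poincaré inequality for monotone functions [9]. As in Ref. [9], the key is that an order-preserving repair in one direction does no damage in the others. Our proof combines the known order preservation of projections onto sublattices [14] with Ekeland's variational argument [7].

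### 4.2 Using few unknowns

Fix a rational $\eta\in(0,1/20]$ and let

$$\lambda:=\min\{n,\max\{1,\kappa/\eta^2\}\},\qquad d:=\min\big\{n,\ \lceil\lambda\rceil\big(1+\lceil\log_2\min\{\lambda,n/\lambda\}\rceil\big)\big\}.\tag{3}$$

Partition $G$ into $\lceil n/d\rceil$ *blocks* $B$ of at most $d$ nodes, and choose a rational $\mu_s\in K(X_s)$ for every $s$. For every $S\subseteq G$ with $|S|\le2d$ and every $z_S\in\mathscr X_S$, consider the mass function

$$\mathbb I_{\{z_S\}}(x_S)\prod_{s\notin S}\mu_s(x_s).$$

List these as $b_1,\dots,b_M$. Since $\sum_{j\le2d}\binom nj(d/n)^j\le e^d$, we have $M\le(ekn/d)^{2d}$. For $c\in\mathbb R^M$, let $p_c:=\sum_ic_ib_i$.

**Lemma 2.** *For every $p\in K_G$, there is some $c\in[-M,M]^M$ such that $p_c$ is a mass function,*

$$H(p_c,p)^2\le2\eta^2\quad\text{and}\quad\sum_B\operatorname{dist}(\sqrt{p_c},\mathscr C_B)^2\le\tfrac92\eta^2,$$

*where the sum is over the blocks.*

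The proof applies smoothing and low-degree truncation, familiar from the analysis of Boolean functions [11, 15], to $\sqrt p$ rather than to $p$. This is why no positivity assumption is needed.

### 4.3 The linear program

We replace the squared Hellinger distance by a piecewise linear function. With $J:=\lceil n/\eta\rceil$, let

$$h(a,b):=\max\big\{2t(a-b)-t^2(a+b):t\in\{-1,-1+\tfrac1J,\dots,1\}\big\}.$$

For a block $B$ and a real function $u$ on $\mathscr X_B$, let

$$V_B(u):=\min\Big\{\sum_{z}h(u(z),q(z)):q\in\operatorname{cone}K_B\Big\}.$$

This is the value of a linear program, in which $q$ is subject to the constraints of Ref. [3] for the block $B$ alone.

Draw $x^1,\dots,x^N$ independently from $\pi:=\frac1M\sum_ib_i$, where

$$N:=\big\lceil18n^2M^4\eta^{-4}\big(M\lceil\log_2(13nM^2/\eta^2)\rceil+3\big)\big\rceil.$$

Let $F^j$ be the answer of the subroutine for $f$ at $x^j$. Writing $\pi(x_{-B})$ for a marginal of $\pi$, we solve

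$$\begin{aligned}\text{minimise}\quad&\hat E(c):=\frac1N\sum_{j=1}^NF^j\,\frac{p_c(x^j)}{\pi(x^j)}\\ \text{subject to}\quad&\hat V(c):=\frac1N\sum_{j=1}^N\sum_B\frac{V_B(p_c(\cdot,x^j_{-B}))}{\pi(x^j_{-B})}\le10\eta^2,\\&\textstyle\sum_ic_i=1,\qquad c\in[-M,M]^M.\end{aligned}\tag{4}$$

With auxiliary unknowns for the minima and maxima, this is a linear program of size polynomial in $L$, $M$ and $1/\eta$. It is always feasible, because $\prod_s\mu_s$ is one of the $b_i$. As in Ref. [3, Theorem 9], non-negativity of the joint need not be imposed separately.

**Proposition 3.** *Let $\sigma$ be the largest standard deviation of $f$ under an element of $K_G$. With probability at least $3/4$, the value of program (4) differs from $\underline P(f)$ by at most $14\eta\sigma+53\eta^2$.*

Since $\sigma\le1/2$, the choice $\eta=\delta/20$ yields our first main result.

**Theorem 4.** *Consider the independent natural extension of $n$ pairwise credal sets, and define $d$ by Eq. (3) with $\eta=\delta/20$. For every gamble $f$ with values in $[0,1]$, a $\delta$-approximation of $\underline P(f)$ can be computed in time*

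$$\operatorname{poly}(L,1/\delta)\cdot(ekn/d)^{O(d)}.$$

**Corollary 5.** *In Theorem 4, fix $\delta$ and $k$. The running time is at most*

$$\operatorname{poly}(L)\cdot\exp\Big(O\Big((1+\kappa)\log^2\frac{6n}{1+\kappa}\Big)\Big).$$

*It is polynomial if $\kappa$ is bounded. If $\kappa\le\varepsilon n$ for a fixed $\varepsilon\in(0,1/2)$, it is at most $\operatorname{poly}(L)\cdot\exp(O(\varepsilon\log^2(1/\varepsilon)\,n))$.*

So even when the imprecision per variable does not vanish, the base of the exponential tends to one as that imprecision becomes small.

### 4.4 A lower bound

The exponent $\kappa$ is necessary, whatever the local models are.

**Theorem 6.** *Consider the independent natural extension of arbitrary credal sets with total imprecision $\kappa$. Any algorithm that accesses $f$ only by evaluating it, and that produces a $\frac13$-approximation of $\underline P(f)$ for every indicator $f$, needs at least $e^{\kappa/16}/48$ evaluations in the worst case.*

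## 5 Staged networks

We call a network *staged* if any two imprecise nodes either are joined by a directed path or have the same ascendants. A *stage* is a maximal set of imprecise nodes with the same ascendants.

There is no bound on the treewidth, the number of stages or the size of a stage. Examples are networks whose imprecise nodes are all roots, networks whose imprecise nodes lie on one directed path, and sequences of layers in which each layer is fully connected to the next.

**Lemma 7.** *The nodes of a staged network can be partitioned into steps $G_1,\dots,G_T$, each of which is a stage or a single precise node, such that the parents of the nodes of $G_t$ lie in earlier steps and $K^{\rm irr}(X_G)$ consists of all products*

$$\prod_{t=1}^Tp_t(x_{G_t}|x_{<t})\qquad\text{with}\qquad p_t(\cdot|x_{<t})\in\otimes_{s\in G_t}K(X_s|x_{P(s)}).$$

*Here $x_{<t}$ is the state of the steps before $G_t$.*

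Applying Theorem 4 recursively, one step at a time, would take time exponential in $T$, as in sparse sampling for decision processes [10]. We avoid this by merging long runs of nearly precise steps and linearising them. The depth of the recursion then depends only on $\kappa$ and $\delta$.

**Theorem 8.** *Consider a staged network in which the local credal sets are pairwise in every stage with more than one node. For every gamble $f$ with values in $[0,1]$, a $\delta$-approximation of $\underline P(f)$ can be computed in time*

$$L^{O\left(((1+\kappa)/\delta)^6\right)}.$$

Updating is covered as well, provided that the evidence $A$ has a lower probability of at least some known $\beta>0$. The conditional lower prevision is then the zero of $\alpha\mapsto\underline P(\mathbb I_A(f-\alpha))$, whose slope is at most $-\beta$. It can therefore be located within $\delta$ from $O(1/\delta)$ values of this function, each with accuracy $\Theta(\beta\delta)$.

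## 6 Two hard cases

Small total imprecision does not by itself make inference easy.

**Theorem 9.** *There is a constant $\delta_0>0$ such that approximating $\underline P(f)$ within $\delta_0$, for a $[0,1]$-valued gamble $f$ given by a Boolean circuit, is NP-hard in each of the following cases, even if $\kappa\le1$:*

1. *the graph is a forest of depth one, the roots that have children are precise and ternary, and all other variables are binary;*
2. *the graph has no edges and every variable has at most $96$ states.*

In the first case all local models are pairwise, but the network is not staged. In the second the network is staged, but its local models are not pairwise. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither assumption can therefore be removed from Theorem 8.

## 7 Summary and Conclusions

For the independent natural extension of pairwise credal sets, and in particular for any number of binary variables, the exponential program of Ref. [3] can be replaced by a sampled one. For fixed accuracy and bounded state spaces, the exponent of its size is the total imprecision, up to logarithmic factors, and no method based on evaluating the gamble can do essentially better. For bounded total imprecision, this leads to a polynomial-time approximation scheme for staged networks with pairwise local models.

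The degrees of our polynomials are large, and we do not claim that the algorithms are practical as they stand. Nor does Theorem 9 settle every intermediate class. Two natural open cases are the independent natural extension of linear-vacuous models on three or more states, and networks that consist of a bounded number of parallel chains.

## Appendix: Proofs

We use two elementary facts about mass functions $p$ and $q$. First, if $u$ takes values in $[0,1]$, then

$$|E_p(u)-E_q(u)|\le2H(p,q)\sqrt{\operatorname{Var}_q(u)}+H(p,q)^2.\tag{5}$$

To see this, sum $u-E_q(u)$ against $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ and apply the Cauchy–Schwarz inequality. Second, since $\theta:=\langle\sqrt p,\sqrt q\rangle$ lies in $[0,1]$,

$$H(p,q)^2=2(1-\theta)\le2(1-\theta^2)=2\operatorname{dist}(\sqrt p,\mathbb R\sqrt q)^2.\tag{6}$$

Random draws from rational distributions can be simulated with fair coins up to an exponentially small error, which we ignore.

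### A.1 Proof of Lemma 1

Let $\Pi_i$ be the Euclidean projection onto $\mathscr C_{B_i}$. It acts on every fibre along $B_i$ as the projection $\Pi$ onto a closed convex cone in $\mathbb R^{\mathscr X_{B_i}}$. That cone is closed under pointwise minima and maxima, because its constraints compare two coordinates.

The map $\Pi$ is positively homogeneous, and it also preserves order. Indeed, let $u\le v$ and $w:=(\Pi u-\Pi v)^+$. Both $\Pi u-w$ and $\Pi v+w$ lie in the cone, so

$$\langle\Pi u-u,w\rangle\le0\quad\text{and}\quad\langle v-\Pi v,w\rangle\le0.$$

Adding these gives $\|w\|^2+\langle v-u,w\rangle\le0$, so $w=0$.

For $j\ne i$, the constraints of $\mathscr C_{B_j}$ require non-negativity and compare non-negative multiples of two fibres along $B_i$. Hence $\Pi_i$ maps $\mathscr C_{B_j}$ into itself. Since $\Pi_i$ is non-expansive, it does not increase $D_j:=\operatorname{dist}(\cdot,\mathscr C_{B_j})^2$.

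The function $D_j$ is convex and continuously differentiable, with gradient $2r_j$, where $r_j(\psi):=\psi-\Pi_j\psi$. Therefore

$$D_j(\psi)\ge D_j(\psi-r_i(\psi))\ge D_j(\psi)-2\langle r_j(\psi),r_i(\psi)\rangle,$$

and so $\langle r_i,r_j\rangle\ge0$. Put $F:=(\sum_iD_i)^{1/2}$. Wherever $F>0$, its gradient $\sum_ir_i/F$ has norm at least one.

Fix $\psi$ and $\theta\in(0,1)$, and let $\varphi$ minimise $F(\varphi)+\theta\|\varphi-\psi\|$. If $F(\varphi)>0$, a small step against the gradient of $F$ would decrease this sum. Hence $\varphi\in\mathscr C_B$ and $\theta\|\varphi-\psi\|\le F(\psi)$. Now let $\theta$ tend to one. ∎

### A.2 Proof of Lemma 2

Let $\psi:=\sqrt p$ and $e_s:=\sqrt{\mu_s}$, and define

$$(U_s\psi)(x):=e_s(x_s)\sum_ze_s(z)\psi(z,x_{-s}).$$

The $U_s$ are commuting orthogonal projections. They map $\mathscr C_G$ into itself: the new fibres along $s$ are non-negative multiples of $e_s$, and those along other nodes are non-negative combinations of old ones.

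The functions $\psi_S:=\prod_{s\in S}(I-U_s)\prod_{s\notin S}U_s\,\psi$ are orthogonal and sum to $\psi$. Each is a function of $x_S$ multiplied by $\prod_{s\notin S}e_s(x_s)$. Every fibre of $\psi$ along $s$ has the form $\alpha\sqrt q$ with $q\in K(X_s)$, and is at distance at most $\alpha\sqrt{\kappa_s}$ from $\mathbb Re_s$. Consequently

$$\sum_S|S|\,\|\psi_S\|^2=\sum_s\|(I-U_s)\psi\|^2\le\kappa.\tag{7}$$

We construct $\varphi=\sum_{|S|\le d}\varphi_S$, with $\varphi_S$ a multiple of $\psi_S$, such that

$$\|\psi-\varphi\|\le\eta\quad\text{and}\quad\sum_B\operatorname{dist}(|\varphi|,\mathscr C_B)^2\le4\eta^2.\tag{8}$$

If $d=n$, take $\varphi=\psi$. Otherwise $\kappa\le\lambda\eta^2$ and $d\ge\lambda(1+\ln\min\{\lambda,n/\lambda\})$. With $\rho:=e^{-1/\lambda}$, put

$$\chi:=\prod_s\big(\rho I+(1-\rho)U_s\big)\psi=\sum_S\rho^{|S|}\psi_S\in\mathscr C_G.$$

Let $\varphi$ be the part of this sum with $|S|\le d$, and let $\tau:=\chi-\varphi$. We have $(1-\rho^j)^2\le j/\lambda$ for all $j$, and $1\le j/\lambda$ for $j>d$. By Eq. (7), this gives $\|\psi-\varphi\|^2\le\kappa/\lambda\le\eta^2$. Eq. (7) also gives

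$$\|\tau\|^2\le\rho^{2d}\eta^2\quad\text{and}\quad\sum_s\|(I-U_s)\tau\|^2\le\rho^{2d}\kappa.$$

We bound the sum in Eq. (8) in two ways. First, $\||\varphi|-\chi\|\le\|\tau\|$ and there are at most $2n/\lambda$ blocks. So the sum is at most $(2n/\lambda)\rho^{2d}\eta^2$.

Second, on a fibre along $s$, write $\chi=\alpha\sqrt q$ and $\tau=\beta e_s+\tau'$, with $q\in K(X_s)$ and $\tau'\perp e_s$. On this fibre,

$$\big\||\varphi|-|\alpha-\beta|\sqrt q\big\|\le\|\varphi-(\alpha-\beta)\sqrt q\|\le|\beta|\sqrt{\kappa_s}+\|\tau'\|.$$

It follows that $\operatorname{dist}(|\varphi|,\mathscr C_{\{s\}})^2\le2\kappa_s\|\tau\|^2+2\|(I-U_s)\tau\|^2$. By Lemma 1, applied within each block, the sum in Eq. (8) is at most $4\rho^{2d}\kappa\le4\lambda\rho^{2d}\eta^2$.

Since $\rho^{2d}\le1/\min\{\lambda,n/\lambda\}$, the two bounds together prove Eq. (8).

Now let $p^*:=\varphi^2/\|\varphi\|^2$. Eq. (6) and $\|\psi-|\varphi|\|\le\eta$ give $H(p^*,p)^2\le2\eta^2$. As $\|\varphi\|\ge1-\eta$, the sum of the squared distances of $\sqrt{p^*}$ to the $\mathscr C_B$ is at most $4\eta^2/(1-\eta)^2\le\frac92\eta^2$.

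Finally, $\varphi_S\varphi_{S'}$ is a function of $x_{S\cup S'}$ multiplied by $\prod_{s\notin S\cup S'}\mu_s(x_s)$. It is therefore a combination of the $b_i$ whose coefficients have absolute sum $\|\varphi_S\varphi_{S'}\|_1\le\|\varphi_S\|\|\varphi_{S'}\|$. There are at most $M$ sets $S$, so $p^*=p_c$ with

$$\sum_i|c_i|\le\Big(\sum_S\|\varphi_S\|\Big)^2\Big/\|\varphi\|^2\le M.\qquad∎$$

### A.3 Proofs of Proposition 3, Theorem 4 and Corollary 5

*The penalty.* The function $h$ is non-negative, positively homogeneous and $3$-Lipschitz in its first argument. Moreover $h(a,b)\ge b-3a$, and $h(0,b)=b$ for $b\ge0$.

For $a,b\ge0$, not both zero, maximising over all $t\in[-1,1]$ instead of over the grid gives $(a-b)^2/(a+b)$. This lies between $(\sqrt a-\sqrt b)^2$ and twice that number. Restricting to the grid loses at most $(a+b)/(4J^2)$, and $a+b\le h(a,b)+4a$. Hence, for $a,b\ge0$,

$$h(a,b)\le2(\sqrt a-\sqrt b)^2\quad\text{and}\quad(\sqrt a-\sqrt b)^2\le2h(a,b)+a/J^2.$$

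For $a<0\le b$, we have $h(a,b)\ge h(0,b)+3|a|$.

Define $V(p):=\sum_B\sum_{x_{-B}}V_B(p(\cdot,x_{-B}))$. These inequalities imply that

$$V(p)\le2\sum_B\operatorname{dist}(\sqrt p,\mathscr C_B)^2\quad\text{if }p\ge0,\tag{9}$$

and that, for every real function $p$ with positive and negative parts $p^+$ and $p^-$,

$$\|p^-\|_1\le\tfrac13V(p)\quad\text{and}\quad\sum_B\operatorname{dist}(\sqrt{p^+},\mathscr C_B)^2\le2V(p)+\frac{n\|p^+\|_1}{J^2}.\tag{10}$$

*Sampling.* We have $|p_c|\le M\|c\|_\infty\pi$. So $\hat E(c)$ and $\hat V(c)$ are unbiased estimates of $\langle f,p_c\rangle$ and $V(p_c)$. On $[-M,M]^M$, each is an average of $N$ independent terms that range over an interval of length at most $3nM^2$. These terms are $3nM$-Lipschitz in $c$ for the maximum norm.

Take a grid of at most $(13nM^2/\eta^2)^M$ points that comes within $\eta^2/(12nM)$ of every point of the cube. At each grid point, by Hoeffding's inequality, each estimate errs by more than $\eta^2/2$ with probability at most $2\exp(-N\eta^4/(18n^2M^4))$. With probability at least $1-4e^{-3}>3/4$, both estimates therefore err by at most $\eta^2$ on the whole cube. Assume that this happens.

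*The value is not too large.* Apply Lemma 2 to a mass function that attains $\underline P(f)$. By Eq. (9), the resulting $c$ has $V(p_c)\le9\eta^2$, so it is feasible. By Eq. (5), $\hat E(c)\le\underline P(f)+3\eta\sigma+3\eta^2$.

*The value is not too small.* Let $c$ be feasible and $p:=p_c$. Then $V(p)\le11\eta^2$ and $p$ sums to one. By Eq. (10), $\|p^-\|_1\le4\eta^2$, so $1\le\|p^+\|_1\le2$. Eq. (10) and Lemma 1 now show that the mass function $\tilde p:=p^+/\|p^+\|_1$ satisfies

$$\operatorname{dist}(\sqrt{\tilde p},\mathscr C_G)^2\le24\eta^2<1.$$

Normalising the nearest point of $\mathscr C_G$ and using Eq. (6), we find some $q\in K_G$ with $H(\tilde p,q)^2\le48\eta^2$. Also $|\langle f,p-\tilde p\rangle|\le\frac12\|p-\tilde p\|_1=\|p^-\|_1$. By Eq. (5),

$$\hat E(c)\ge E_q(f)-14\eta\sigma-(48+4+1)\eta^2.$$

This proves Proposition 3.

For $\eta=\delta/20$, the error is at most $7\eta+53\eta^2\le\delta$. Every block has at most $M$ joint states, so program (4) can be constructed and solved in time polynomial in $L$, $M$ and $1/\eta$. This proves Theorem 4.

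For Corollary 5, note that $(1+\kappa)/3\le\lambda=O(1+\kappa)$ for fixed $\delta$, and that $\lambda\le d=O(\lambda\log(2n/\lambda))$. ∎

### A.4 Proof of Theorem 6

Choose $p_s^0,p_s^1\in K(X_s)$ with $H(p_s^0,p_s^1)^2=\kappa_s$, and let $\mu_s$ be their average. For $a,b\ge0$, we have $|\sqrt a-\sqrt{(a+b)/2}|\ge|\sqrt a-\sqrt b|/4$. Hence $\langle\sqrt{p_s^i},\sqrt{\mu_s}\rangle\le1-\kappa_s/32$.

For uniformly random $\omega\in\{0,1\}^G$, the product $p_\omega:=\prod_sp_s^{\omega_s}$ lies in the independent natural extension, and its mean is $\mu:=\prod_s\mu_s$. Let $\Lambda:=e^{\kappa/16}/16$ and $A_\omega:=\{x:p_\omega(x)>\Lambda\mu(x)\}$. By Markov's inequality, any fixed $x$ lies in $A_\omega$ with probability at most $1/\Lambda$. On the other hand,

$$\underline P(1-\mathbb I_{A_\omega})\le\sum_{x\notin A_\omega}p_\omega(x)\le\sqrt\Lambda\,\langle\sqrt{p_\omega},\sqrt\mu\rangle\le\tfrac14.$$

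Run an algorithm that makes at most $N$ evaluations on the constant gamble $1$. With probability at least $2/3-N/\Lambda$, it outputs at least $2/3$ without evaluating a point of $A_\omega$. It then gives the same output for $1-\mathbb I_{A_\omega}$, and this output is wrong. So $2/3-N/\Lambda\le1/3$. ∎

### A.5 Proof of Lemma 7

Let $R$ and $R'$ be different stages. Any $s\in R$ and $t\in R'$ are joined by a directed path, say from $s$ to $t$. Then $s$ is an ascendant of all of $R'$. No node of $R'$ can be an ascendant of a node of $R$, since it would then be an ascendant of $s$. So every node of $R$ precedes every node of $R'$.

The stages can thus be listed as $R_1,R_2,\dots$, with sets of ascendants $A_1,A_2,\dots$ that satisfy $A_i\cup R_i\subseteq A_{i+1}$. List the nodes of $A_1$ in topological order, then the stage $R_1$, then the remaining nodes of $A_2$ in topological order, then $R_2$, and so on. End with all remaining nodes, in topological order. This defines the steps. The nodes that come before $R_i$ are exactly those in $A_i$.

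Let $p\in K^{\rm irr}(X_G)$ and $s\in G_t$. No node in $G_1\cup\dots\cup G_t$ is a descendant of $s$. Summing Eq. (1) over the non-descendants in later steps shows that the marginal $p(x_{<t},\cdot)$ on $\mathscr X_{G_t}$ lies in the cone of $\otimes_{s\in G_t}K(X_s|x_{P(s)})$. The chain rule gives the required product, with arbitrary admissible factors after histories of probability zero.

Conversely, take such a product and $s\in G_t$. All later stages consist of descendants of $s$. A later node outside $D(s)$ is therefore precise, and has no parent in $D(s)\cup\{s\}$. Summing out $D(s)$ in reverse order leaves $p_t(x_{G_t}|x_{<t})$ multiplied by factors that do not involve $x_s$. This gives Eq. (1). ∎

### A.6 Proof of Theorem 8

Give step $t$ the weight $w_t:=1/T+\sum_{s\in G_t}\kappa_s$, so that the total weight is $W:=1+\kappa$. For an interval $I$ of steps, let $w_I:=\sum_{t\in I}w_t$.

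Choose a rational element in every local credal set, and let $\mu$ be the resulting Bayesian network. Given the history before $I$, a mass function for the variables in $I$ is *admissible* if it is a product of factors as in Lemma 7. We write $\underline P_I$ for the corresponding lower prevision. Expectations and variances over an interval are always conditional on the history before it.

For a single step, every admissible $p$ satisfies $\langle\sqrt p,\sqrt\mu\rangle\ge1-w_t$. For one node this is immediate. For a larger stage it follows from Eq. (7), which gives $\langle\sqrt p,\sqrt\mu\rangle^2\ge1-w_t$. Summing out the steps backwards gives $\langle\sqrt p,\sqrt\mu\rangle\ge1-w_I$ for an interval, and hence $H(p,\mu)^2\le2w_I$.

So if $u$ takes values in $[0,1]$ and $v:=\operatorname{Var}_\mu(u)$, then Eq. (5) and the triangle inequality give

$$|E_p(u)-E_\mu(u)|\le2\sqrt{2w_Iv}+2w_I\le v/16+34w_I,\tag{11}$$

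$$E_p\big((u-E_\mu(u))^2\big)\le\big(\sqrt v+\sqrt{2w_I}\big)^2\le2v+4w_I.\tag{12}$$

**Step 1: variances add up to a bounded amount.** Split an interval $I$ into consecutive intervals $I_1,\dots,I_m$. Let $u_0\in[0,1]$ be constant, and let $u_j\in[0,1]$ depend on the history up to the end of $I_j$. Let $v_j$ be the variance of $u_j$ over $I_j$ under $\mu$. Suppose that, conditionally on every history before $I_j$,

$$|u_{j-1}-E_\mu(u_j)|\le v_j/8+35w_{I_j}.\tag{13}$$

We claim that every admissible $p$ on $I$ satisfies

$$E_p\Big(\sum_jv_j\Big)\le2E_p\big((u_m-u_0)^2\big)+208w_I.\tag{14}$$

Let $g_j:=(u_j-u_0)^2$. Conditionally on the history before $I_j$, we have $\operatorname{Var}_\mu(g_j)\le4v_j$ and

$$E_\mu(g_j)\ge v_j+g_{j-1}-2|u_{j-1}-E_\mu(u_j)|.$$

Eqs. (11) and (13) then give $E_p(g_j)\ge g_{j-1}+v_j/2-104w_{I_j}$. Taking expectations and summing proves Eq. (14).

**Step 2: a single step.** Let $\zeta\le1/(20W)$ be a positive rational, to be fixed later. Suppose that we have unbiased estimates of $u$ in $[0,1]$. We show that $\underline P_{\{t\}}(u)$ can be estimated within $O(\zeta(v+w_t))$ in time $L^{O(\zeta^{-3})}$. Here and below, the implied constants are absolute.

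If the step has one node, estimate all values of $u$ within $\zeta/T$ and solve the local linear program. Otherwise, use Proposition 3 with a rational $\eta$ between $\zeta\sqrt{w_t}/2$ and $\zeta\sqrt{w_t}$. By Eq. (12), $\sigma\le\sqrt v+\sqrt{2w_t}$, which gives the error bound. Since $\lambda\le4/\zeta^2$ and $1/\eta\le2\sqrt T/\zeta$, the time bound follows.

**Step 3: an interval with $w_I\le\zeta^2$.** We show that $\underline P_I(u)$ can be estimated within $O(\zeta(v+w_I))$, again in time $L^{O(\zeta^{-3})}$.

Let $\bar u_t$ be the expectation of $u$ under $\mu$ given the history up to and including step $t$. Let $v_t$ be its variance over that step, so that $E_\mu(\sum_tv_t)=v$. Put

$$r_t:=\bar u_{t-1}-\underline P_{\{t\}}(\bar u_t)\ge0\quad\text{and}\quad\Delta:=\sum_{t\in I}r_t.$$

Telescoping gives $E_p(u)\ge E_\mu(u)-E_p(\Delta)$ for every admissible $p$. Equality holds if each factor of $p$ minimises the expectation of $\bar u_t$.

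By Eq. (11) and the Cauchy–Schwarz inequality, $\Delta^2\le16w_I\sum_tv_t+8w_I^2$. The $\bar u_t$ satisfy Eq. (13), so Eqs. (14) and (12) give $E_p(\Delta^2)=O(w_I(v+w_I))$ for all admissible $p$, including $\mu$. Therefore

$$|E_p(\Delta)-E_\mu(\Delta)|\le H(p,\mu)\Big(\sqrt{E_p(\Delta^2)}+\sqrt{E_\mu(\Delta^2)}\Big)=O\big(\sqrt{w_I}\,(v+w_I)\big).$$

It follows that

$$\underline P_I(u)=E_\mu(u)-E_\mu(\Delta)+O(\zeta(v+w_I)).$$

Simulating the rest of $I$ under $\mu$ yields unbiased estimates of $\bar u_t$ in $[0,1]$. Step 2 and averaging therefore yield an estimate $\hat r_t\in[-1,1]$ of $r_t$ with error $O(\zeta(v_t+w_t))$. Under $\mu$, the expected sum of these errors is $O(\zeta(v+w_I))$. It remains to estimate $E_\mu(u)$ and $E_\mu(\sum_t\hat r_t)$ within $\zeta/T\le\zeta w_I$, by averaging over $\operatorname{poly}(T/\zeta)$ simulated histories.

**Step 4: the recursion.** Let $\xi:=\delta/(211W)$. Choose $\zeta$ as a sufficiently small constant multiple of $\xi$, so that Steps 2 and 3 have error at most $\xi(v+w_I)$. This includes truncating their outputs to $[0,1]$ and rounding them to precision $\zeta/T$.

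Make every step with $w_t>\zeta^2$ an interval of its own. Group the other steps greedily into intervals of weight at most $\zeta^2$. Any two consecutive intervals together have weight greater than $\zeta^2$, so there are $m\le2W/\zeta^2+1$ intervals.

Let $u_m:=f$, and let $u_{j-1}$ be the computed estimate of $\underline P_{I_j}(u_j)$. Think of the $u_j$ and $\hat r_t$ as tables, indexed by histories and filled backwards with fresh randomness. They have at most $2(T+1)k^n$ entries in total. With polynomially many repetitions and medians, all entries meet their error bounds with probability at least $2/3$.

The algorithm computes and stores only those entries that are needed for $u_0$. This does not change the distribution of $u_0$, and takes time

$$L^{O(m\zeta^{-3})}\le L^{O((W/\delta)^6)}.$$

Suppose that all entries meet their bounds, so that

$$|u_{j-1}-\underline P_{I_j}(u_j)|\le\xi(v_j+w_{I_j}).$$

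Since $\xi\le1/16$, Eq. (11) implies Eq. (13). For every $p\in K^{\rm irr}(X_G)$, telescoping and Eq. (14) now give

$$E_p(f)\ge u_0-\xi\Big(E_p\Big(\sum_jv_j\Big)+W\Big)\ge u_0-211\xi W=u_0-\delta.$$

Finally, choose $p$ so that it attains $\underline P_{I_j}(u_j)$ for every $j$ and every history. This $p$ lies in $K^{\rm irr}(X_G)$ by Lemma 7, and the same calculation gives $E_p(f)\le u_0+\delta$. ∎

### A.7 Proof of Theorem 9

We use the following result of Feige et al. [8], which builds on Ref. [16]. There is a rational $\gamma\in(0,1)$ for which it is NP-hard to distinguish between $5$-regular graphs that are $3$-colourable and those in which every assignment of three colours leaves at least a fraction $\gamma$ of the edges monochromatic.

Take such a graph, with $m$ edges. By passing to disjoint copies, we may assume that $m$ exceeds any given constant.

**The network.** Let $r:=\lceil\sqrt m\rceil$, $\varepsilon:=\gamma/(10r)$ and $\varepsilon_0:=\gamma^2/60$. For every vertex $v$, introduce a root $Z_v$ that is uniformly distributed over the three colours. For each edge $e\ni v$, give it a child $Y_{v,e}\in\{-1,1\}$ whose mean lies in $[-\varepsilon,\varepsilon]$ for every value of $Z_v$. Add an isolated node $Y_0\in\{-1,1\}$ with mean in $[-\varepsilon_0,\varepsilon_0]$. Then $\kappa\le4m\varepsilon^2+2\varepsilon_0^2\le1$.

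For $e=\{u,v\}$, let $y_e:=y_{u,e}y_{v,e}$, and let $a_e(z)$ be the indicator of $z_u\ne z_v$. Define

$$g:=y_0\sum_ea_e(z)y_e.$$

We write $\Xi_j$ for a sum of $j$ independent fair signs, and $\alpha_j:=E|\Xi_j|\sim\sqrt{2j/\pi}$.

Consider any $p\in K^{\rm irr}(X_G)$. By Eq. (1), $Z$ is uniform. Given $Z$ and the other $Y_{e'}$, each $Y_e$ has mean in $[-\varepsilon,\varepsilon]$. Conditionally on $Z$, the sum in $g$ is thus a martingale with second moment at most $m$, plus a drift of at most $\varepsilon m\le\sqrt m$. Hence $E_p(g^2)\le4m$.

Conditionally on $Z$, we can also couple the $Y_e$, one after another, with independent fair signs, such that each pair differs with probability at most $\varepsilon/2$. Using Eq. (1) for $Y_0$, we find that $\omega_e(z):=E_p(Y_0Y_e|z)$ satisfies

$$\sum_e\omega_e(z)\le\varepsilon_0E_p\Big(\Big|\sum_eY_e\Big|\,\Big|\,z\Big)\le\varepsilon_0(\alpha_m+\varepsilon m)\quad\text{for every }z.$$

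For a vertex $t\notin e$, the variables $Y_0$, $Y_{u,e}$, $Y_{v,e}$ and the other roots are non-descendants of $Z_t$. So Eq. (1) implies that $\omega_e(z)$ depends only on $z_u$ and $z_v$.

**The colourable case.** Permute the colours of a proper colouring uniformly at random. Every edge then receives a uniformly random pair of distinct colours. Hence $E_p(g)$ is $2/3$ times the average of $\sum_e\omega_e(z)$ over these six colourings, and

$$E_p(g)\le\tfrac23\varepsilon_0(\alpha_m+\varepsilon m)\quad\text{for all }p\in K^{\rm irr}(X_G).\tag{15}$$

**The other case.** Now $\ell(z):=\sum_ea_e(z)\le(1-\gamma)m$ for all $z$. Let $m':=\lceil(1-\gamma/2)m\rceil$ and

$$\Psi(z,y):=E\operatorname{sgn}\Big(\sum_ea_e(z)y_e+\Xi_{m'-\ell(z)}\Big).$$

Let $p$ have density $1+\varepsilon_0y_0\Psi$ with respect to the uniform mass function. We check Eq. (1) at every node.

- The conditional mean of $Y_0$ is $\varepsilon_0\Psi\in[-\varepsilon_0,\varepsilon_0]$.
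- For a child $Y_{v,e}$, write $\Psi=\Psi'+y_e\Psi''$, where $\Psi'$ and $\Psi''$ do not depend on $y_e$. Then $|\Psi'|\le1$. Also, $|\Psi''|$ is at most the largest point probability of $\Xi_{m'-\ell(z)}$, which is at most $\sqrt{2/(\gamma m)}$. The conditional mean of $Y_{v,e}$ is therefore at most $2\varepsilon_0\sqrt{2/(\gamma m)}\le\varepsilon$ in absolute value.
- Summing out the children of $Z_v$ turns the $y_e$ with $e\ni v$ into fair signs, which are absorbed into $\Xi$. The result no longer depends on $z_v$.

So $p\in K^{\rm irr}(X_G)$. By the symmetry of the $m'$ signs in $\Psi$, and since each $a_e$ has mean $2/3$,

$$E_p(g)=\tfrac23\varepsilon_0\,m\,\alpha_{m'}/m'.\tag{16}$$

**The gap.** Divide the right-hand sides of Eqs. (15) and (16) by $\frac23\varepsilon_0\sqrt m$. As $m$ grows, the first tends to $\sqrt{2/\pi}+\gamma/10$. The second tends to

$$\sqrt{2/\pi}\,(1-\gamma/2)^{-1/2}\ge\sqrt{2/\pi}+0.199\gamma.$$

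For large $m$, these two efficiently computable thresholds therefore differ by at least $\beta r$, with $\beta:=0.03\gamma\varepsilon_0$.

Let $\tilde g$ be $g$ truncated to $[-4r/\beta,4r/\beta]$. Truncation changes every $E_p(g)$ by at most $\beta E_p(g^2)/(16r)\le\beta r/4$. The gamble $f:=\frac12-\beta\tilde g/(8r)$ takes values in $[0,1]$ and has a circuit of polynomial size. Its lower previsions in the two cases are separated by a gap of at least $\beta^2/16$. This proves the first statement, with $\delta_0:=\beta^2/40$.

For the second statement, merge every root $Z_v$ and its five children into one variable with $96$ states. As its credal set, take the irrelevant natural extension of this six-node network. By Eq. (1), the independent natural extension of these credal sets and that of $Y_0$ is the same joint model as before.

Every element $q$ of such a credal set satisfies $96\sum_xq(x)^2\le(1+\varepsilon^2)^5$. Its squared Hellinger distance to the uniform mass function is therefore at most $(1+\varepsilon^2)^5-1\le6\varepsilon^2$. There are $2m/5$ vertices, so the total imprecision is at most $\frac{2m}5\cdot24\varepsilon^2+2\varepsilon_0^2\le1$. ∎
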